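# On the Number of Probes Needed by Distance-Based Physical Mapping Methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimum linking distance estimation orders a clone library from pairwise comparisons of fingerprints. This paper determines how far any method of that kind can be improved when the fingerprints contain errors. The library consists of $n$ random clones of equal length at coverage $c$, where $c-\log n\to\infty$ and $c\le\sqrt n$. Probe sites are Poisson with a fixed intensity, and each score is reversed independently with a fixed probability in $(0,1/2)$. With $m\sim tn^2c^{3/2}$ probes, the largest probability with which a method using only pairwise tables can recover the entire order tends to $\exp(-1/\sqrt{2\pi\kappa t})$. The constant $\kappa$ is an explicit elliptic integral. The bound places no restriction on computation, and weighted sums of Hamming distances approach it arbitrarily closely. A method that also compares triples of clones succeeds once $m/(n^2c^{4/3})\to\infty$. Reducing the data to distances therefore costs a power of the coverage.

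---

An ordered clone collection is assembled from a binary matrix recording which probes hybridize to which clones. Cuticchia et al. (1992) reduced this matrix to Hamming distances between clones and minimized the total distance between successive clones. Xiong et al. (1996) proved this estimator strongly consistent for a fixed, error-free library that forms a staircase. They also divided mapping methods into distance-based and character-based ones, anticipated better criteria, and left rates of convergence and scoring errors for later study. How much can be gained by changing the criterion while still working from pairwise comparisons?

The closest earlier results concern error-free data or other kinds of noise. Alizadeh et al. (1995) studied likelihood and traveling salesman criteria for Poisson probes. Dyer et al. (1995) determined the number of probes needed to order a random library without errors. Lower bounds for ordering objects from noisy similarities (Bagaria et al. 2020; Issartel et al. 2024) assume independent noise in the entries of the similarity matrix. They do not apply to Hamming distances, whose fluctuations are strongly dependent.

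This dependence can be exploited. In phylogenetics, Roch (2010, 2011) showed that suitable averages of distances attain the optimal order of sequence length for sufficiently short, discretized branch lengths, although the distance matrix is not a sufficient statistic. Steel (2009) showed that pairwise comparisons can fail to identify a tree when a rate parameter is unknown. In the problem considered here all model parameters are known and distances do identify the order. I know of no earlier result determining the probe requirement of the whole distance-based class.

This paper finds that requirement, including its constant, and shows that character-based methods need fewer probes. The EXAMPLE section explains the exponents, and the MODEL section gives the assumptions. The conclusions are summarized under PROBE REQUIREMENT. A Gaussian comparison theorem for exact integer counts is proved under METHODS and applied under RESULTS.

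## EXAMPLE

The calculation in this section is heuristic and is not used in the proofs. Take the clone length as the unit, and suppose that two clones start a small distance $\delta$ apart. A probe truly distinguishes them with probability of order $\delta$, whereas errors make their scores differ with constant probability.

To decide which comes first, compare their average distances to the $r$ nearest clones on the right and the $r$ nearest on the left. The signal per probe is of order $\delta$. Errors contribute a variance of order $1/r$. A probe site falls among the ends of these neighbors with probability of order $r/c$, and this contributes a variance of order $r/c$. The best choice is $r\approx\sqrt c$, so about $\delta^{-2}c^{-1/2}$ probes are needed. The smallest gap in the library is of order $1/(nc)$, which suggests $m\approx n^2c^{3/2}$.

With triples one can multiply two such contrasts. The variance becomes $r^{-2}+r/c$, whose minimum is of order $c^{-2/3}$. This suggests $m\approx n^2c^{4/3}$.

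## MODEL

**Assumption 1 (random library):** The clones are intervals $[x_k,x_k+1]$, where $x_1<\dots<x_n$ are the order statistics of $n$ independent uniform points in $[0,N]$. The coverage is $c=n/N$. The clones are presented under uniformly random ID numbers.

**Assumption 2 (Poisson probes):** The sites of the $m$ probes form independent Poisson processes of fixed intensity $\lambda>0$, independent of the library. Put $X_j(x)=1$ if $[x,x+1]$ contains a site of probe $j$, and $X_j(x)=-1$ otherwise.

**Assumption 3 (errors):** The score $Y_{kj}$ equals $X_j(x_k)$, except that its sign is reversed, independently of everything else, with fixed probability $\varepsilon\in(0,1/2)$.

**Assumption 4 (coverage):** As $n\to\infty$, $c-\log n\to\infty$ and $c\le\sqrt n$.

The first two assumptions are continuous versions of those of Xiong et al. (1996). The lower bound on $c$ makes successive clones overlap with probability tending to one. Write

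$$q=e^{-\lambda},\qquad \theta=1-2\varepsilon,\qquad v=1-\theta^2,\qquad \bar y=\theta(1-2q).$$

Given the library, $EY_{kj}=\bar y$ and

$$\operatorname{Cov}(Y_{kj},Y_{lj})=K(x_k-x_l)+v\,1_{k=l},\qquad K(u)=4\theta^2q\,(e^{-\lambda|u|}-q)_+ . \tag{1}$$

**Distance-based methods:** Add a row $Y_{0j}=1$ and set $G_{kl}=\sum_jY_{kj}Y_{lj}$ for $0\le k,l\le n$. Knowing $G$ is equivalent to knowing the $2\times2$ table of scores for every pair of clones. The Hamming distance is $D_{kl}=(m-G_{kl})/2$.

Following Roch (2011), a method is called *distance-based* if it is any function, possibly randomized, of these tables. It may use $\lambda,\varepsilon,c$. It *succeeds* if it returns the true order or its reverse. Let $p_{n,m}$ be the supremum of the success probabilities of such methods.

**Regular libraries:** Fix an integer $L\ge2$ and put

$$\eta=\frac{\sqrt{6\log n}}{4\theta^2q^2\lambda\,nc^{2/3}}.$$

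Call the pair $(i,i+1)$ *tight* if its gap $\delta=x_{i+1}-x_i$ is at most $5\eta$. Its *scaled gap* is $y=nc\delta$. When a pair is under discussion, "other" clones are those outside it. A library is *regular* if:

- (a) every gap is at most $1-20\eta$;
- (b) every unit interval contains at most $8c$ left ends;
- (c) tight pairs are farther than $2L+10$ from each other and from $0$ and $N$;
- (d) for each tight pair and integer $|\ell|\le L$, no other left end is within $20(L+2)c\eta$ of $x_i+\ell$;
- (e) for each tight pair, $|\ell|\le L$ and $r\le L\sqrt c$, the $r$th other left end on either side of $x_i+\ell$ lies at a distance from it within $c^{-2/3}$ of $r/c$.

Constants below may depend on $\lambda$, $\varepsilon$ and any other quantity declared fixed.

**Lemma 1 (regularity):** *The library is regular with probability tending to one. The scaled gaps converge to a Poisson process of unit intensity on $[0,\infty)$. For every $n$, their mean measure has density at most one.*

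**Proof:** A gap exceeds $s$ with probability at most $e^{-cs}$. Since $c\eta\to0$, (a) follows. By Chernoff's bound, an interval $[k,k+1]$ contains more than $4c$ left ends with probability at most $e^{-2c}$, giving (b).

The expected number of pairs of points within $5\eta$ is $O(nc\eta)$. Given one such pair, the remaining unsorted points are independent and uniform. Thus (c) or (d) fails with probability

$$O(c^2\eta+nc^3\eta^2)=O(c^{5/3}\log n/n)=o(1).$$

For (e), an interval of length $r/c\pm c^{-2/3}$ contains on average $r\pm c^{1/3}+O(1)$ other left ends, with variance $O(\sqrt c)$. Bernstein's inequality bounds each failure probability by $2\exp(-c^{1/6}/C)$. The expected number of cases is $O(nc\eta\sqrt c)=O(c^2)$.

Finally, the gaps can be written as $NE_i/(E_0+\dots+E_n)$, with independent standard exponentials $E_i$. This gives the Poisson limit. Each gap has density at most $c$, which gives the last assertion. ∎

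## PROBE REQUIREMENT

Define

$$\kappa=\frac14\left(\frac{8\theta^2\lambda q}{v}\right)^{3/2}\frac1\pi\int_0^\pi(1-q\cos\omega)^{3/2}\,d\omega. \tag{2}$$

Under Assumptions 1–4, the best distance-based method has limiting success probability $\exp(-1/\sqrt{2\pi\kappa t})$ when $m\sim tn^2c^{3/2}$ (Theorem 2). Its success probability tends to one if and only if $m/(n^2c^{3/2})\to\infty$ (Theorem 3). With triples, $m/(n^2c^{4/3})\to\infty$ suffices (Theorem 4).

For example, take $m\sim n^2c^{7/5}$. Then every distance-based method fails with probability tending to one, while a method using triples succeeds with probability tending to one. No correction of the distances and no improvement in the optimization can remove this difference.

The proof first reduces the problem to orienting the tight pairs. The main difficulty is that $G$ consists of exact integers, whose low-order digits might reveal more than a Gaussian approximation suggests. Theorem 1 excludes this possibility. What remains is a linear filtering problem, which can be solved exactly in the limit.

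## METHODS

Write $d_{TV}$ for total variation distance and $\Phi$ for the standard normal distribution function. Two standard results are needed.

The first is the two-function hypercontractive inequality (O'Donnell 2014, Chapters 9 and 10). For independent uniform sign vectors $\xi,\xi'$ and $0\le\rho\le1$,

$$E\Big[f(\xi)f'(\xi')\prod_j(1+\rho\xi_j\xi'_j)\Big]\le\|f\|_{1+\rho}\|f'\|_{1+\rho}. \tag{3}$$

The second is the binomial local limit theorem (Prokhorov 1953). If $\varphi_r$ is the $N(0,r)$ density, then

$$\sum_{h\in\mathbb Z}\left|2^{-r}\tbinom rh-2\varphi_r(r-2h)\right|=O(r^{-1/2}). \tag{4}$$

**Theorem 1 (Gaussian comparison):** *Fix $a>0$. Let $B$ have $M$ columns and rows $0,\dots,d$, with entries in $\{0,\pm1\}$. Suppose row $0$ consists of ones and every other row has at least $aM$ zeros. Form $A$ by replacing the zeros with independent fair signs, and put $V=E(AA^T)$. Let $\xi$ be an independent uniform sign vector, and let $\mu$ be an integer vector whose coordinates all have the same parity. If $M\to\infty$ and $d^2\log M/M\to0$, then, uniformly in $B$ and $\mu$,*

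$$d_{TV}\big((A,A\xi+\mu),(A,A\xi-\mu)\big)\le2\Phi\big(\sqrt{\mu^TV^{-1}\mu}\big)-1+o(1).$$

Franks and Saks (2018) proved a related local limit theorem for matrices with independent, identically distributed columns. The proof below uses a collision calculation in the style of the leftover hash lemma (Impagliazzo et al. 1989), followed by Lindeberg's replacement method.

**Proof:** Let $R_k$ be the set of zeros in row $k\ge1$, and put $r_k=|R_k|$, $W=A-B$ and $T=B\xi$. Let $H_k$ count the $j\in R_k$ with $W_{kj}\ne\xi_j$. Then

$$(A\xi)_0=T_0,\qquad (A\xi)_k=T_k+r_k-2H_k.$$

*Step 1: decoupling.* The value $T_0$ determines $\prod_j\xi_j$, and $T_k$ determines $\prod_{j\notin R_k}\xi_j$. Hence $(W,T)$ determines the parity of every $H_k$. Given $(W,T)$, let the $H_k'$ be independent binomial $(r_k,1/2)$ variables conditioned to have these parities. The claim is that

$$d_{TV}\big((W,T,H),(W,T,H')\big)\to0. \tag{5}$$

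Condition on a value of $T$. Let $\Omega$ be the set of $\xi$ producing it, and let $p$ be its probability. There are at most $(2M+1)^{d+1}$ values, so outside an event of probability $o(1)$ we have $p\ge(2M+1)^{-d-2}$.

Draw $\xi,\xi'$ independently and uniformly from $\Omega$. They disagree at an even number $b_k$ of positions of $R_k$. Put $z_k=\sum_{j\in R_k}\xi_j\xi'_j=r_k-2b_k$. The rows of $W$ are independent, so the chi-square divergence of $(W,H)$ from $(W,H')$ satisfies

$$1+\chi^2=E_{\xi,\xi'}\prod_{k=1}^d\left[\frac12\sum_h\frac{\binom{b_k}{b_k/2}\binom{r_k-b_k}{h}}{\binom{r_k}{h+b_k/2}}\right]=E_{\xi,\xi'}\prod_{k=1}^d\frac{r_k+1}{r_k+2-z_k}. \tag{6}$$

For the first equality, $H_k$ takes the same value at $\xi$ and $\xi'$ exactly when $W$ differs from $\xi$ at half of the $b_k$ positions. For the second, substitute $\binom rh^{-1}=(r+1)\int_0^1x^h(1-x)^{r-h}dx$ and sum. The sum equals $(r_k+1)/(b_k+1)$.

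Each factor in (6) is at most $M$. By Hoeffding's inequality, the event that some $z_k>r_k/2$ contributes at most $M^dp^{-2}d\,e^{-aM/8}=o(1)$. Off this event the product is at most

$$\exp\Big(\frac2{aM}\sum_k|z_k|\Big)\le\frac1d\sum_ke^{s|z_k|},\qquad s=\frac{2d}{aM}.$$

Now use $e^{u\xi_j\xi'_j}=(1+\xi_j\xi'_j\tanh u)\cosh u$. Apply (3) to $1_\Omega/p$ averaged over the coordinates outside $R_k$, reflecting one argument if $u<0$. Averaging does not increase the norms, so

$$E_{\xi,\xi'}e^{uz_k}\le e^{Mu^2/2}p^{-2|u|}.$$

For $u=\pm2s$ the right side is $1+o(1)$, because $d^2\log M=o(M)$. Since $(e^{|x|}-1)^2\le2(\cosh2x-1)$, it follows that $Ee^{s|z_k|}=1+o(1)$, uniformly in $k$. Thus $\chi^2\to0$, proving (5).

*Step 2: rounding.* Let $\Lambda$ consist of the vectors of even integers that are all congruent modulo 4. Then $A\xi\in A\mathbf1+\Lambda$ and $2\mu\in\Lambda$.

Define a map $\Psi_A$ from $\mathbb R^{d+1}$ to this coset as follows. Round coordinate $0$ to the nearest $z\in M+2\mathbb Z$. Then round coordinate $k$ to the nearest point of $(A\mathbf1)_k+z-M+4\mathbb Z$. Apart from ties, $\Psi_A$ commutes with translations by $\Lambda$.

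By (4), $r_k-2H'_k$ is within $O(M^{-1/2})$ in total variation of a $N(0,r_k)$ variable rounded to the appropriate coset of $4\mathbb Z$. Since $d/\sqrt M\to0$, (5) shows that $(A,A\xi)$ is within $o(1)$ of

$$(A,\Psi_A(T+\zeta)),\qquad \zeta\sim N\big(0,\operatorname{diag}(0,r_1,\dots,r_d)\big),$$

where $\zeta$ is independent of $(A,\xi)$.

*Step 3: replacement.* Condition on $A$, and set aside $M_0=\lceil M^{3/4}d^{-1/2}\rceil$ columns. Delete their contribution to coordinates $1,\dots,d$ of $T$. This shifts the Gaussian $\zeta$ by a vector of mean squared length at most $dM_0$. Its cost in total variation is therefore at most $\sqrt{dM_0/(aM)}=o(1)$.

By (4), their contribution to coordinate $0$ can now be replaced by a rounded $N(0,M_0)$ variable at cost $o(1)$. The map $\Psi_A$ absorbs this rounding. We are left with the other columns and independent Gaussian noise $\zeta'$ of variances $M_0,r_1,\dots,r_d$.

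For any Borel set $E$, the fourth derivative of $x\mapsto P(x+\zeta'\in E)$ along a column of $B$ is bounded by

$$C\big(1/M_0+d/(aM)\big)^2.$$

A fair sign and a standard Gaussian have the same first three moments. Replacing the remaining signs by Gaussians one at a time thus costs $O(M/M_0^2+d^2/M)=o(1)$.

Restore the deleted contributions, now with Gaussian coefficients, at the same cost as before. The resulting covariance is $BB^T+\operatorname{diag}(0,r_1,\dots,r_d)=V$. Hence $(A,A\xi)$ is within $o(1)$ of $(A,\Psi_A(\mathcal N))$, where $\mathcal N\sim N(0,V)$ is independent of $A$.

Because $2\mu\in\Lambda$, the distance in the theorem is at most $d_{TV}(\mathcal N+2\mu,\mathcal N)+o(1)$. This is the stated bound. ∎

## RESULTS

**The coarse map:** Distances determine everything except the orientation of the tight pairs.

**Lemma 2 (coarse map):** *Let the library be regular and $m\ge n^2c^{4/3}$. With probability $1-o(1)$, a procedure using only Hamming distances finds the order up to reversal and up to interchanges within a list of flagged tight pairs. For each flagged pair and $|\ell|\le L$, it also finds the ranks of the other clones on each side of $x_i+\ell$.*

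**Proof:** Put $\rho_{kl}=\min(|x_k-x_l|,1)$. Truncate $G_{kl}/m-\bar y^2$ to $[0,K(0)]$ and invert $K$ on $[0,1]$ to obtain $\hat\rho_{kl}$. There $|K'|\ge4\theta^2q^2\lambda$. By Hoeffding's inequality, all $|\hat\rho_{kl}-\rho_{kl}|\le\eta$ with probability at least $1-1/n$.

Flag the pairs with $\hat\rho_{kl}\le4\eta$. They are disjoint tight pairs and include every pair at distance at most $3\eta$. Remove one member of each. Successive remaining clones have gaps in $(3\eta,1-10\eta]$.

For nonsuccessive remaining clones, $\rho_{kl}$ exceeds every intervening gap by more than $2\eta$. The minimum spanning tree of $\hat\rho$ is therefore the true path. Reinsert the removed clones beside their partners.

Summing $\hat\rho$ along the path estimates offsets of size up to $L+2$ with error at most $8(L+2)c\eta+5\eta$, by (b). These estimates are monotone along the path. Conditions (c) and (d) then give the required sides and ranks. ∎

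**The optimal filter:** Fix a tight pair. Index the other clones by $k$, and write $u_k=x_k-x_i$. Put

$$g(u)=-K'(u)=4\theta^2q\lambda\,\operatorname{sgn}(u)e^{-\lambda|u|}1_{|u|<1},$$

$$\mathbf g=(g(u_k))_k,\qquad \Sigma=(K(u_k-u_l))_{kl}+vI.$$

The function $g$ has bounded derivative except for jumps

$$\Gamma_0=8\theta^2q\lambda\quad\text{at }0,\qquad \Gamma_{\pm1}=-4\theta^2q^2\lambda\quad\text{at }\pm1.$$

Set $\Gamma_\ell=0$ otherwise, and let $\Gamma$ be convolution by this sequence on $\ell^2(\mathbb Z)$. Its symbol is $\gamma(\omega)=8\theta^2q\lambda(1-q\cos\omega)>0$. Let $e_0$ be the unit vector at $0$.

A *profile* is a smooth map $P:[0,\infty)\to\ell^2(\mathbb Z)$ with $P(0)=e_0/2$ and $P_{-\ell}=P_\ell$, such that $P_\ell(s)=0$ whenever $|\ell|\ge L$ or $s\ge L/2$. Associate with it

$$\alpha=-\langle\Gamma e_0,P'(0)\rangle,\qquad \beta=2\int_0^\infty\big(\langle P',\Gamma P'\rangle+v|P''|^2\big)ds,$$

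$$\tilde\beta=2\int_0^\infty\big(\langle P',\Gamma P'\rangle+|\Gamma P|^2/v\big)ds.$$

For $|\ell|<L$ and $r\le L\sqrt c$, give the $r$th other clone to the right of $x_i+\ell$ the weight $c^{-1/2}P_\ell''(r/\sqrt c)$. Give the $r$th to the left the opposite weight. All remaining weights are zero. The resulting vector $w$ has $\sum|w_k|=O(1)$, and its entries sum to zero in each of these windows.

**Lemma 3 (filter):** *For a fixed profile, uniformly over tight pairs in regular libraries,*

$$w^T\mathbf g=\alpha+o(1),\qquad w^T\Sigma w=\frac{\beta+o(1)}{\sqrt c},\qquad \mathbf g^T\Sigma^{-1}\mathbf g\le(\tilde\beta+o(1))\sqrt c. \tag{7}$$

*Profiles can be chosen so that $\alpha,\beta,\tilde\beta$ all tend to $2v\kappa$ as $L\to\infty$.*

**Proof:** Let $\nu$ be a compactly supported signed measure of total mass zero, and put $F(u)=\nu((u,\infty))$. Integration by parts gives $K*\nu=F*g$ and

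$$\iint K(u-u')\,\nu(du)\nu(du')=\sum_\ell\Gamma_\ell\int F(u)F(u-\ell)\,du+O(\|F\|_1^2). \tag{8}$$

First place mass $w_k$ at each $u_k$. By (e), $F$ is supported within $O(c^{-1/2})$ of the integers $|\ell|<L$, and there

$$F(\ell+s/\sqrt c)=-P_\ell'(|s|)+o(1)$$

uniformly. Thus (8) equals $c^{-1/2}(2\int\langle P',\Gamma P'\rangle+o(1))$. Riemann sums give $|w|^2=c^{-1/2}(2\int|P''|^2+o(1))$.

The weights on the right of $\ell$ sum to $-P'_\ell(0)+o(1)$, and $g$ jumps by $\Gamma_\ell$ across that window. This proves the first two assertions of (7).

For the third, define a new measure $\nu$ by

$$F(\ell+s/\sqrt c)=-\sqrt c\,P'_\ell(|s|),$$

with $F=0$ outside these windows. Now (8) equals $2\sqrt c\int\langle P',\Gamma P'\rangle+O(1)$.

Put $\bar g=g-F*g$. The integral of $F$ over window $\ell$ is $2P_\ell(0)=1_{\ell=0}$. Separating the jumps of $g$ from its bounded derivative therefore gives

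$$\bar g(\ell+s/\sqrt c)=\operatorname{sgn}(s)\,(\Gamma P(|s|))_\ell+O(c^{-1/2})$$

for $0<|s|\le\sqrt c/2$. Also $\bar g(u)=0$ for $|u|>L+2$. By (b) and (e),

$$\sum_k\bar g(u_k)^2=\sqrt c\Big(2\int|\Gamma P|^2+o(1)\Big).$$

The kernel $K$ is positive semidefinite and $g=K*\nu+\bar g$. For every vector $z$, Cauchy–Schwarz gives

$$(z^T\mathbf g)^2\le(z^T\Sigma z)\Big(\iint K\,d\nu\,d\nu+\frac1v\sum_k\bar g(u_k)^2\Big).$$

Taking $z=\Sigma^{-1}\mathbf g$ proves the third assertion.

Finally, consider

$$P^*(s)=\tfrac12\exp\big(-s\sqrt{\Gamma/v}\big)e_0.$$

In the Fourier representation, each of $\alpha,\beta,\tilde\beta$ evaluated at $P^*$ equals

$$\frac1{2\sqrt v}\cdot\frac1\pi\int_0^\pi\gamma(\omega)^{3/2}d\omega=2v\kappa.$$

Delete the coordinates $|\ell|\ge L$ and multiply by $\chi(s/L)$, where $\chi$ is smooth, equals one near $0$, and vanishes on $[1/2,\infty)$. Since $\gamma$ is bounded above and away from zero, the resulting profiles and their first two derivatives converge to those of $P^*$ in $L^2$. Their derivatives at $0$ also converge. ∎

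**Orienting one pair:** Take $L$ large and a profile with $\alpha>0$. Put $t_n=m/(n^2c^{3/2})$, $\Delta_j=(Y_{i+1,j}-Y_{ij})/2$, and

$$Z_i=\sum_kw_k(D_{ik}-D_{i+1,k})=\sum_j\Delta_j\sum_kw_kY_{kj}. \tag{9}$$

Let $\tau_i$ interchange the indices $i$ and $i+1$.

**Lemma 4 (one pair):** *Condition on a regular library. Every tight pair satisfies $P(Z_i\le0)\le C/(t_ny^2)$. Suppose in addition that $t_n\to t<\infty$ and $m/(n^2\log n)\to\infty$. Then, uniformly for $y$ at most a fixed $y_0$,*

$$P(Z_i>0)=\Phi\Big(y\sqrt{\frac{t\alpha^2}{2v\beta}}\Big)+o(1),\qquad P(Z_i=0)=o(1), \tag{10}$$

$$d_{TV}(G,\tau_iG)\le2\Phi\Big(y\sqrt{\frac{t\tilde\beta}{2v}}\Big)-1+o(1). \tag{11}$$

**Proof:** By (1) and (d),

$$E(\Delta_jY_{kj})=\tfrac12\big(K(u_k-\delta)-K(u_k)\big)=\tfrac\delta2g(u_k)+O(\delta^2), \tag{12}$$

and this vanishes for $|u_k|>2$. The event $X_j(x_i)\ne X_j(x_{i+1})$ has probability at most $2\lambda\delta$. Given the sites and the other rows, off this event $\Delta_j$ is symmetric and is nonzero with probability $v/2$.

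The summands over $j$ in (9) are independent and bounded. Their mean is $\delta(\alpha+o(1))/2$. Since $\sum w_k=0$ and $\delta\sqrt c\to0$, their variance is

$$\tfrac v2w^T\Sigma w+O(\delta)=\frac{v\beta+o(1)}{2\sqrt c}.$$

As $m\delta^2\sqrt c=t_ny^2$, Chebyshev's inequality gives the first assertion. The Berry–Esseen theorem gives (10).

To prove (11), generate the errors in the other rows by erasing each entry with probability $2\varepsilon$ and replacing it by a fair sign. Let

$$\mathcal J=\{j:X_j(x_i)=X_j(x_{i+1}),\ \Delta_j\ne0\}.$$

Condition on the sites, the erasure pattern, the sum of rows $i$ and $i+1$, and all columns outside $\mathcal J$. Then $\xi=(\Delta_j)_{j\in\mathcal J}$ is a uniform sign vector.

Let $\mathbf Y_j$ be column $j$, including row $0$ and omitting rows $i,i+1$. The matrix $A=(\mathbf Y_j)_{j\in\mathcal J}$ is independent of $\xi$ and has the form in Theorem 1, with $d=n-2$. With probability tending to one, it has $M\ge vm/4$ columns and at least $\varepsilon M$ erasures in every row but row $0$. In that case $d^2\log M/M\to0$. Moreover,

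$$S:=\sum_j\Delta_j\mathbf Y_j=\mu+A\xi,\qquad \mu=\sum_{j\notin\mathcal J}\Delta_j\mathbf Y_j.$$

The vector $\mu$ is a sum of sign vectors, so its coordinates have equal parity.

Under this conditioning, $G$ is a function of $(A,S)$, and $\tau_iG$ is the same function of $(A,-S)$. The latter pair has the law of $(A,A\xi-\mu)$. Theorem 1 and convexity of total variation reduce (11) to showing that

$$\mu^TV^{-1}\mu\le ty^2\tilde\beta/(2v)+o_P(1). \tag{13}$$

Subtract $\bar y$ times coordinate $0$ from every other coordinate. This leaves the quadratic form unchanged. In the new coordinates,

$$E(\mathbf Y_j\mathbf Y_j^T)=Q:=\operatorname{diag}(1,\Sigma)\succeq vI.$$

As a function of the conditioned variables, $V$ is a sum of $m$ independent matrices with bounded entries. Each has mean $(v/2)Q$, up to $O(\delta)$ in every entry. The Frobenius norm therefore satisfies

$$\|V-(vm/2)Q\|_F=O_P(n\sqrt m+nm\delta)=o_P(m),$$

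because $n\delta\le y_0/c$.

Only columns with $X_j(x_i)\ne X_j(x_{i+1})$ contribute to $\mu$. Hence $E|\mu-E\mu|^2=O(nm\delta)=o(m)$. Also $E\mu=ES$, so (12) and (b) give

$$\mu=\tfrac{m\delta}2(0,\mathbf g)+o_P(\sqrt m).$$

Together with (7), these estimates give

$$\mu^TV^{-1}\mu=\frac{m\delta^2}{2v}\,\mathbf g^T\Sigma^{-1}\mathbf g+o_P(1),$$

and (13) follows. ∎

**Theorem 2 (limit law for the best distance-based method):** *Under Assumptions 1–4, suppose that $m/(n^2\log n)\to\infty$ and $m/(n^2c^{3/2})\to t\in[0,\infty]$. Then*

$$p_{n,m}\longrightarrow\exp\left(-\frac1{\sqrt{2\pi\kappa t}}\right),$$

*interpreted as $0$ at $t=0$ and $1$ at $t=\infty$. Methods using only Hamming distances and $\lambda,\varepsilon,c$ approach this limit arbitrarily closely.*

**Proof:** First suppose $t<\infty$. Fix $y_0$, and call the pairs with $y\le y_0$ *critical*. For large $n$ they are tight. Put $\sigma_L=\sqrt{t\alpha^2/(2v\beta)}$, which tends to $\sqrt{\kappa t}$ as $L\to\infty$.

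In a regular library, the statistics $Z_i$ of different tight pairs use disjoint rows and disjoint parts of the chromosome. They are thus conditionally independent. Lemma 1 and (10) give

$$P(Z_i>0\text{ for all critical }i)\longrightarrow\exp\Big(-\int_0^{y_0}\Phi(-\sigma_Ly)\,dy\Big). \tag{14}$$

The same limit holds with $Z_i\ge0$. Letting $L\to\infty$ and then $y_0\to\infty$ gives the expression in the theorem, since $\int_0^\infty\Phi(-\sigma y)dy=1/(\sigma\sqrt{2\pi})$.

*Attainment.* If $t>0$, apply Lemma 2. For each flagged pair $\{a,b\}$, put $b$ on the right when $\sum_kw_k(D_{ak}-D_{bk})>0$. Symmetry of the profile makes the result independent of the direction chosen for the coarse map.

On the event of Lemma 2, this method succeeds whenever $Z_i>0$ for every tight pair. By Lemmas 1 and 4, the noncritical tight pairs contribute a failure probability at most

$$\int_{y_0}^\infty\frac{C}{t_ny^2}\,dy=\frac C{t_ny_0}.$$

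For fixed $L$, let $n\to\infty$ and then $y_0\to\infty$ in (14). Then let $L\to\infty$. This proves attainment for $0<t<\infty$.

If $t=\infty$, the failure probability is at most $o(1)+\int_0^\infty\min(1,C/(t_ny^2))\,dy$, which tends to zero.

*Converse.* Let $t<\infty$ and fix any distance-based method. For $G$ indexed in the true order, let $\psi(G)$ be its success probability, averaged over ID numbers and its own randomness.

Condition on a regular library with $h$ critical pairs. For a subset $U$ of these pairs, let $\tau_U$ interchange the members of each pair in $U$. The $2^h$ resulting orders are distinct even up to reversal. A method returns only one order, so

$$\sum_U\psi(\tau_UG)\le1. \tag{15}$$

We have $Z_i(\tau_iG)=-Z_i(G)$. By (10) and (11), the event $\{Z_i>0\}$ attains $d_{TV}(G,\tau_iG)$ to within $\epsilon_L+o(1)$, where

$$\epsilon_L=2\sup_{y\le y_0}\Big|\Phi\big(y\sqrt{t\tilde\beta/(2v)}\big)-\Phi(\sigma_Ly)\Big|\longrightarrow0\quad(L\to\infty).$$

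Suppose $0\le f\le1$ and $f$ vanishes on $\{Z_i>0\}$. Applying the definition of total variation to $f+1_{Z_i>0}$ gives

$$Ef(G)\le Ef(\tau_iG)+\epsilon_L+o(1). \tag{16}$$

Let $f_U$ be $\psi$ times the indicator that $U$ is exactly the set of critical pairs with $Z_i\le0$. Each $Z_i$ is unchanged by interchanging another critical pair. We may therefore apply (16) successively to the members of $U$, obtaining

$$Ef_U(G)\le E\big[\psi(\tau_UG)\,1\{Z_i(G)\ge0\text{ for all critical }i\}\big]+h(\epsilon_L+o(1)).$$

Sum over $U$ and use (15):

$$E\psi(G)\le P(Z_i\ge0\text{ for all critical }i)+h2^h(\epsilon_L+o(1)).$$

This estimate is uniform over methods. Truncate the last term at one and average over the library, noting that $h$ converges to a Poisson variable of mean $y_0$. Let $n\to\infty$, then $L\to\infty$, then $y_0\to\infty$. Equation (14) gives the required bound. ∎

A table for fewer probes cannot be computed from a table for more, so monotonicity of $p_{n,m}$ in $m$ is not automatic. Smaller values of $m$ need a separate argument.

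**Theorem 3 (probe requirement):** *Under Assumptions 1–4, for any sequence $m=m(n)$, $p_{n,m}\to1$ if and only if $m/(n^2c^{3/2})\to\infty$.*

**Proof:** By Theorem 2 and passage to subsequences, it suffices to bound $p_{n,m}$ away from one when $m=O(n^2\log n)$. In that case $m=O(n^2c)$.

Put $a=1/(20c)$. With probability at least $1-e^{-1}-6/20-o(1)>0$, some pair has $\delta\le1/(nc)$ and no other left end within $a$ of $x_i-1$, $x_i$ or $x_i+1$. This follows from the Poisson limit and a first-moment bound on the exceptions. Condition on such a library.

Every other clone either contains or avoids each of the intervals $[x_i,x_i+a)$ and $(x_i+1,x_i+1+a)$. Its score depends on the sites in these intervals only through whether they are occupied. Given all other scores for one probe, the probability of a site in the first $\delta$ of either interval is therefore at most

$$2\lambda\delta/(1-e^{-\lambda a})=O(\delta/a).$$

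Without such a site, the two scores of the pair are exchangeable.

Let $\pi,\pi'$ be the laws of one column before and after the interchange. Each value of the two scores has conditional probability at least $\varepsilon^2$. Hence $|\pi'-\pi|\le C(\delta/a)\pi$ pointwise, while $\sum|\pi'-\pi|=O(\delta)$. It follows that

$$\chi^2(\pi'\|\pi)=O(\delta^2/a)=O(1/(n^2c)).$$

The divergence for $m$ columns is bounded, so their total variation distance is bounded away from one. By (15) for this single pair, the conditional success probability is at most $(1+d_{TV})/2$. ∎

**Theorem 4 (triples do better):** *Under Assumptions 1–4, if $m/(n^2c^{4/3})\to\infty$, a method using only the tables of triples of clones, together with $\lambda,\varepsilon,c$, succeeds with probability tending to one.*

**Proof:** Begin with Lemma 2 for $L=2$. Put $r=\lceil c^{1/3}\rceil$ and $b=3c^{-2/3}$. For a tight pair and $\ell=0,1$, let $f_{\ell j}$ be the average score of the $r$ nearest other clones to the right of $x_i+\ell$, minus the corresponding average on the left. By (e), their left ends are within $b$ of $x_i+\ell$. Orient the pair by the sign of

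$$Z_i'=-\sum_j\Delta_jf_{0j}f_{1j}.$$

This is a function of three-way tables. Given the sites, the three factors in each summand are independent.

With probability $1-O(b)$, no site lies within $b$ of $x_i$, $x_i+1$ or $x_i+2$. In that case each $f_{\ell j}$ has conditional mean zero and variance at most $2/r$. A summand therefore has second moment $O(r^{-2}+b)=O(c^{-2/3})$.

Only two events contribute to its mean.

1. Clone $i+1$ contains a site and clone $i$ does not. This has probability $q\lambda\delta(1+o(1))$, and $\Delta_j$ then has conditional mean $\theta$. Except with conditional probability $O(b)$, the only sites within $b$ of the three points lie in $(x_i+1,x_{i+1}+1]$. Then $f_{0j}$ has conditional mean $2\theta$. The conditional mean of $f_{1j}$ is $-2\theta$ if $(x_i+1+b,x_i+2-b)$ is empty, and zero otherwise. That interval is empty with probability $q+o(1)$.

2. Clone $i$ contains a site and clone $i+1$ does not. This has probability $O(\delta)$. Except with conditional probability $O(b)$, no site is within $b$ of $x_i+1$ or $x_i+2$, so $f_{1j}$ has conditional mean zero.

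Thus $EZ_i'=m\delta(4\theta^3q^2\lambda+o(1))$. Chebyshev's inequality gives

$$P(Z_i'\le0)\le\frac{Cn^2c^{4/3}}{my^2}.$$

Truncate at one and integrate over $y$ using Lemma 1. The probability of any wrong orientation is $O(\sqrt{n^2c^{4/3}/m})+o(1)$, which tends to zero. The same bound holds for the reversed coarse map, by reflection symmetry of the model. ∎

## DISCUSSION

The lower bound covers minimum linking distance, corrected distances, and the product of pairwise overlap probabilities suggested by Xiong et al. (1996). It also covers maximum likelihood based on the exact joint law of all pairwise tables. In this model, their distinction between distance-based and character-based methods corresponds to a difference in probe requirement by a factor growing at least as fast as $c^{1/6}$, up to an arbitrarily slowly diverging factor.

The optimal filter uses about $\sqrt c$ neighbors in each window. The same square-root balance appears in estimating diffusion variance from noisy observations (Gloter and Jacod 2001), and averaging distances to cancel their dependent errors follows Roch (2010). A feature particular to physical mapping is the use of windows at integer multiples of the clone length. They arise because one site marks the right ends of some clones and the left ends of others. Their interaction produces the elliptic integral in (2).

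These results concern recovery of the entire order, which is governed by nearly coincident clones. They do not give the cost of a useful partial map or a minimum tiling. The exponent $4/3$ is only an upper bound for methods using triples, and it is not claimed that minimum linking distance attains the limit in Theorem 2. Unequal false-positive and false-negative rates, variable insert sizes, and inhomogeneous probes are not treated. Theorem 1 requires only that each row contain a fixed proportion of independent fair signs, so it may be useful in those models as well.

## LITERATURE CITED

Alizadeh, F., R. M. Karp, L. A. Newberg and D. K. Weisser, 1995 Physical mapping of chromosomes: a combinatorial problem in molecular biology. Algorithmica **13**: 52–76.

Bagaria, V., J. Ding, D. Tse, Y. Wu and J. Xu, 2020 Hidden Hamiltonian cycle recovery via linear programming. Oper. Res. **68**: 53–70.

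Cuticchia, A. J., J. Arnold and W. E. Timberlake, 1992 The use of simulated annealing in chromosome reconstruction experiments based on binary scoring. Genetics **132**: 591–601.

Dyer, M., A. Frieze and S. Suen, 1995 Ordering clone libraries in computational biology. J. Comput. Biol. **2**: 207–218.

Franks, C., and M. Saks, 2018 On the discrepancy of random matrices with many columns. arXiv:1807.04318.

Gloter, A., and J. Jacod, 2001 Diffusions with measurement errors. I. Local asymptotic normality. ESAIM Probab. Stat. **5**: 225–242.

Impagliazzo, R., L. A. Levin and M. Luby, 1989 Pseudo-random generation from one-way functions. Proc. 21st ACM Symposium on Theory of Computing, pp. 12–24.

Issartel, Y., C. Giraud and N. Verzelen, 2024 Minimax optimal seriation in polynomial time. arXiv:2405.08747.

O'Donnell, R., 2014 *Analysis of Boolean Functions*. Cambridge University Press, Cambridge.

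Prokhorov, Yu. V., 1953 Asymptotic behavior of the binomial distribution. Uspekhi Mat. Nauk **8**(3): 135–142.

Roch, S., 2010 Toward extracting all phylogenetic information from matrices of evolutionary distances. Science **327**: 1376–1379.

Roch, S., 2011 Phase transition in distance-based phylogeny reconstruction. arXiv:1108.5781.

Steel, M., 2009 A basic limitation on inferring phylogenies by pairwise sequence comparisons. J. Theor. Biol. **256**: 467–472.

Xiong, M., H. J. Chen, R. A. Prade, Y. Wang, J. Griffith, W. E. Timberlake and J. Arnold, 1996 On the consistency of a physical mapping method to reconstruct a chromosome in vitro. Genetics **142**: 267–284.
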